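# On the optimal order of delay-differential thermal models for variable pipe flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlet temperature of a pipe with a heat-storing wall is often modeled by a transport delay and a finite-dimensional filter. This paper determines the accuracy that such delay-differential equation (DDE) models can reach under variable flow, up to constants in an exponent. The reference is the one-dimensional plug flow model with constant ambient temperature, $N$ transfer units and loss ratio $\beta\le1$. The velocity varies between two positive bounds and has $s\ge0$ bounded derivatives. Among linear models with one transport delay and $n$ states, whose coefficients are computed from the past flow, the least worst-case $L^2$-gain error lies between
$$e^{-C'(1+K)}n^{-2s-1/2}\quad\text{and}\quad Ce^{-\gamma K}n^{-2s-1/2},\qquad K=\min(n,N)+\beta N .$$
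If the flow is known in advance, the power becomes $n^{-2s-1}$. The constants $C,\gamma$ do not depend on the pipe, and $C'$ depends on it only through the ratio of heat capacities and $\min(N,1)$. For long pipes, $N\ge C\log(2/\epsilon)$, an explicit model attains the error $\epsilon$ with $O(\log(2/\epsilon))$ states for all measurable flows within the bounds. Its delay is close to the travel time of the thermal front. With the travel time of the fluid as delay, an insulated pipe requires at least of order $\sqrt N$ states.

## 1 Introduction

Delays combined with low-order filters are a standard description of heat transport in district heating pipes, solar plants and catalysts [2–4]. The underlying partial differential equation (PDE) goes back to Schumann [5]. For constant flow its transfer function is explicit, and reduced models have been derived from it [3].

For variable flow, Wurm, Bachler and Woittennek [1] evaluated the PDE along its characteristics, split off the travel time of the fluid, and discretized the remainder. This gave a physical derivation of previously heuristic DDE-models. They tested the models against simulations and measurements, but did not estimate the error. Reduced models for steady flow [6], and for networks without wall storage [7], have also been assessed mainly numerically. General theories relate reduction errors to Hankel singular values [8, 9], but these do not seem to have been determined for a pipe with variable flow.

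The question behind [1] therefore remained open: how many states, and which delay, does a pipe with variable flow need? It is answered here for linear models with one transport delay, in the worst-case $L^2$-gain.

1. For given bounds on the flow, the order needed for a given accuracy is bounded over all pipes, however long.
2. For long pipes an explicit model converges exponentially, down to an error that is exponentially small in the length. Its delay differs from that of [1], and such a change is necessary.
3. Beyond that point the convergence is algebraic. One flow pulsation can write a fine temperature pattern into the wall, and a second can read it out as an echo. This fixes the exact rate, and shows that not knowing the future flow costs a factor $\sqrt n$.

The proofs use several known devices: a compensated energy estimate [10], the trapezoidal rule on a shifted contour [11], the online principal component rule of [12], and the dyadic partition of hierarchical matrices [13]. The two-pulse construction is analogous to plasma echoes [14].

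Section 2 introduces the models and states the results. Section 3 analyzes the impulse response. The DDE-models are constructed in Section 4, and their optimality is proved in Section 5.

## 2 Pipe Models

### 2.1 Partial-differential equation model

As in [1], the temperatures of medium and wall satisfy
$$\partial_tT_{\rm m}+v(t)\partial_zT_{\rm m}=h_1(T_{\rm w}-T_{\rm m}),\qquad \partial_tT_{\rm w}=h_2(T_{\rm m}-T_{\rm w})-h_3T_{\rm w}\tag{1}$$
for $0<z<l$. They are measured from a constant ambient temperature and vanish initially. It is assumed that $h_1,h_2>0$, $0\le h_3\le h_2$ and $v_+/\rho\le v\le v_+$ with $\rho>1$. Put
$$N=\frac{h_1l}{v_+},\quad \beta=\frac{h_3}{h_2},\quad p=\frac{h_2}{h_1+h_2},\quad q=1-p,\quad \zeta=\frac{h_1z}{v_+},\quad \sigma=\frac{h_2}{v_+}\Big(\int_0^tv-z\Big).$$
The variable $\sigma$ labels the fluid parcels. The combination $r=p\zeta+q\sigma$ is a multiple of $\int_0^tv$ and serves as time from now on. With $u=T_{\rm m}$, $\theta=T_{\rm w}$ and $w(r)=v_+/v$, system (1) becomes
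$$\partial_\zeta u=w(\theta-u),\qquad \partial_\sigma\theta=w(u-\theta)-\beta w\theta,\qquad w=w(p\zeta+q\sigma),\tag{2}$$
with $u(0,\sigma)=f(\sigma)$ and $\theta(\zeta,0)=0$.

The function $w$ is called the flow. For an integer $s\ge0$ and $\Lambda>0$, let $\mathcal W_s$ be the set of measurable $w:\mathbb R\to[1,\rho]$ with $\|w^{(i)}\|_\infty\le\Lambda$ for $1\le i\le s$. No regularity is required for $s=0$.

The map from inlet to outlet, $Ff=u(N,\cdot)$, has the form
$$Ff(\sigma)=e^{-\int_0^Nw(p\zeta+q\sigma)\,d\zeta}f(\sigma)+\int_0^\sigma G(\sigma,\sigma')f(\sigma')\,d\sigma'.\tag{3}$$
Norms are those of $L^2(0,\infty)$ in $\sigma$, that is, flow-weighted $L^2$ norms in physical time. From
$$\partial_\zeta u^2+\partial_\sigma\theta^2=-2w(u-\theta)^2-2\beta w\theta^2\le-\beta u^2\tag{4}$$
one obtains $\|F\|\le e^{-\beta N/2}$.

### 2.2 Delay-differential equation models

A *model of order $n$* consists of a constant $d\ge-pN/q$ and, for each flow, locally bounded coefficients of a system
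$$\eta'=\mathbf A(\sigma)\eta+\mathbf B(\sigma)f(\sigma-d),\qquad \tilde Ff=\mathbf C(\sigma)\eta+\mathbf D(\sigma)f(\sigma-d).\tag{5}$$
Here $\eta\in\mathbb R^n$, $f$ is extended by zero, and $\eta=0$ for $\sigma\le d$.

In physical time, $f(\sigma-d)$ is the inlet temperature subject to the variable transport delay of the length $l+dv_+/h_2$. The choice $d=0$ is the *hydraulic delay* used in [1, 2]. The choice $d=N$ is the travel time of the thermal front in an insulated pipe.

A model is *causal* if its coefficients at $\sigma$ depend only on the flow up to the current time $pN+q\sigma$. Define
$$E_n=\inf_{\text{causal models}}\ \sup_{w\in\mathcal W_s}\|F-\tilde F\|,\qquad E_n^*=\inf_{\text{all models}}\ \sup_{w\in\mathcal W_s}\|F-\tilde F\|.$$
Only states are counted, not the work of computing the coefficients.

### 2.3 Main results

**Theorem 1.** *Let $K=\min(n,N)+\beta N$. There are $C,\gamma>0$, depending only on $s,\rho,\Lambda$, such that for every pipe with $\beta\le1$ and every $n\ge1$,*
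$$E_n\le Ce^{-\gamma K}n^{-2s-1/2},\qquad E_n^*\le Ce^{-\gamma K}n^{-2s-1}.\tag{6}$$
*There is $C'$, depending only on $s,\rho,\Lambda,p$ and $\min(N,1)$, such that*
$$E_n\ge e^{-C'(1+K)}n^{-2s-1/2},\qquad E_n^*\ge e^{-C'(1+K)}n^{-2s-1}.\tag{7}$$

**Theorem 2.** *Let $\beta\le1$, $N\ge64\rho$, and let $1\le m\le N$ be an integer. The explicit causal model (14), of order $4m+2$ and with $d=N-\frac12\sqrt{mN}$, satisfies $\|F-\tilde F\|\le Ce^{-\gamma m}$ for all $w\in\mathcal W_0$. The same bound holds for the $L^\infty$-gain. The constants depend only on $\rho$.*

**Proposition 3.** *If $\beta=0$ and $w\equiv1$, every model of order $n$ with the hydraulic delay has an error of at least $1-\pi(n+1)\sqrt{2/N}$.*

The algebraic rates are caused by the variation of the flow. For $w\equiv1$, truncating the series expansion of the transfer function in [1] gives the much smaller error $e^{-N}\sum_{i>n}N^i/i!$ as $n\to\infty$.

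Below, $\kappa=2s+\frac12$ for causal models and $\kappa=2s+1$ otherwise. The letters $C,\gamma$ denote positive constants that may change from line to line. In Sections 3 and 4 they do not depend on the pipe.

## 3 Impulse Response for Variable Flow Rate

The estimates of this section are derived for smooth flows. They extend to $\mathcal W_s$, almost everywhere, by mollification.

### 3.1 Pointwise bounds

Write $(\xi,\tau)$ for $(\zeta,\sigma)$. Let $U=(u,\theta)$ solve (2) for $\xi,\tau>0$ with
$$u(0,\tau)=0,\qquad \theta(\xi,0)=w(p\xi)\,e^{-\int_0^\xi w(p\xi')\,d\xi'}.$$
This is the response to a unit impulse at the inlet, without the impulse itself, which travels along $\tau=0$. Hence $G(\sigma,\sigma')=u(N,\sigma-\sigma')$ for the shifted flow $w(q\sigma'+\cdot)$. Put $|U|_s=\max_{i\le s}|\partial_\xi^iU|$.

**Lemma 1.** *Every solution $U$ of (2) satisfies, for fixed $\xi$ and $\tau_0<\tau$,*
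$$|U|_s(\tau)\le Ce^{-(\tau-\tau_0)/2}|U|_s(\tau_0)+C\sup_{\tau_0\le\tau'\le\tau}e^{-(\tau-\tau')/2}|u(\tau')|.\tag{8}$$
*The impulse response satisfies $0\le u,\theta\le\rho$ and*
$$|U|_s\le C\min\{1,\ e^{\rho\tau-\xi/2},\ e^{\rho\xi-\tau/2}\}.\tag{9}$$

*Proof.* Differentiate (2) in $\xi$. For $1\le i\le s$, both $\partial_\xi^iu$ and $(\partial_\tau+(1+\beta)w)\partial_\xi^i\theta$ are bounded by $C|U|_{i-1}$. For $i=0$ the latter is bounded by $\rho|u|$. Since $w\ge1$, integration in $\tau$ and induction on $i$ give (8).

System (2) preserves order, and the pairs
$$(\rho,\rho),\qquad(2\rho,\rho)e^{\rho\tau-\xi/2},\qquad(\rho,2\rho)e^{\rho\xi-\tau/2}$$
are supersolutions that dominate the data. As $|U|_s(\xi,0)\le Ce^{-\xi/2}$, (8) gives (9). ∎

Let $\mathcal I=[N/(4\rho),\,4\rho N]$. By (9),
$$0\le G(\sigma,\sigma')\le Ce^{-\gamma(N+\tau)}\qquad\text{if }\tau=\sigma-\sigma'\notin\mathcal I.\tag{10}$$

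### 3.2 Spatial modes

In the variables $r=p\xi+q\tau$ and $y=\xi-\tau$ one has $\partial_\xi=p\partial_r+\partial_y$ and $\partial_\tau=q\partial_r-\partial_y$. The coefficients of (2) do not depend on $y$. Thus $e^{-\lambda y}x(r)$ is a solution if $Px'=\mathbf M_\lambda(r)x$, where
$$P=\begin{pmatrix}p&0\\0&q\end{pmatrix},\qquad \mathbf M_\lambda=\lambda\begin{pmatrix}1&0\\0&-1\end{pmatrix}+wH,\qquad H=\begin{pmatrix}-1&1\\1&-1-\beta\end{pmatrix}.$$
Let $\Gamma_\lambda(r,r')$ be the matrix solution with $\Gamma_\lambda(r',r')=P^{-1}$. Then
$$\Gamma_\lambda(r,r')=\Gamma_\lambda(r,r'')\,P\,\Gamma_\lambda(r'',r').\tag{11}$$
Because $\mathbf M_\lambda$ is symmetric, reversing the flow in time transposes $\Gamma_\lambda$.

**Lemma 2.** *Let $\lambda=\mu+\mathrm ik$ with $|\mu|\le\frac14$, and let $t=r-r'\ge0$. Then*
$$|P^{1/2}\Gamma_\lambda(r,r')P^{1/2}|\le C\exp\big((C_0\mu^2-\gamma_0\min(1,k^2))\,t\big).$$
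*For $t\ge2$ the same bound holds for $|\Gamma_\lambda(r,r')|$.*

*Proof.* For a solution $x$, put $a=px_1+qx_2$, $b=x_1-x_2$, and
$$\mathcal E=p|x_1|^2+q|x_2|^2=|a|^2+pq|b|^2,\qquad \mathcal D=|b|^2+\beta w|x_2|^2.$$
Since $x_1+x_2=2a+(q-p)b$,
$$\mathcal E'=2\mu(|x_1|^2-|x_2|^2)-2w|b|^2-2\beta w|x_2|^2\le8\mu^2\mathcal E-\mathcal D.$$
Furthermore,
$$a'=\lambda b-\beta wx_2,\qquad pq\,b'=\lambda(a+(q-p)b)-wb+p\beta wx_2.$$
Hence $Z=pq\operatorname{Re}(\mathrm ika\bar b)$ satisfies $Z'\ge\frac12k^2|a|^2-C(1+k^2)\mathcal D$ and $|Z|\le|k|\mathcal E$. For small $\varepsilon$, the function $\mathcal E_*=\mathcal E-\varepsilon Z/(1+k^2)$ lies between $\mathcal E/2$ and $2\mathcal E$, and
$$\mathcal E_*'\le\Big(16\mu^2-\frac{\varepsilon k^2}{4(1+k^2)}\Big)\mathcal E_*.$$
This proves the first claim.

Suppose $p\le q$; the other case is symmetric. On $[r',r'+1]$ one has $|x_2|\le C\mathcal E(r')^{1/2}$. The equation $px_1'=(\lambda-w)x_1+wx_2$ then gives
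$$|x_1(r'+1)|\le\big(p^{-1/2}e^{-3/(4p)}+C\big)\mathcal E(r')^{1/2}\le C\mathcal E(r')^{1/2}.$$
So $|\Gamma_\lambda P^{1/2}|\le C$ on intervals of unit length. By time reversal, $|P^{1/2}\Gamma_\lambda|\le C$ there too. Splitting off the first and last unit of time with (11) proves the second claim. ∎

### 3.3 Low-pass approximation

For $t=p\xi+q\tau>0$, the function
$$U^\flat(\xi,\tau)=(u^\flat,\theta^\flat)=\frac1{2\pi}\int_{-1}^1e^{-\mathrm ik(\xi-\tau)}\,\Gamma_{\mathrm ik}(t,0)e_1\,dk\tag{12}$$
solves (2).

**Lemma 3.** *If $t\ge3$, then $|U^\flat|_s\le C$. If $\xi,\tau>0$ and $t\ge8$, then $|u-u^\flat|\le Ce^{-\gamma t}$.*

*Proof.* By Lemma 2, the $y$-derivatives of $U^\flat$ up to order $s$ are bounded for $t\ge2$. The identity $q\partial_\xi=p\partial_\tau+\partial_y$ and (2) give $|U^\flat|_s\le Cq^{-s}$ there. Inequality (8) with $\tau_0=\tau-1/q$ improves this to $C(q^{-s}e^{-1/(2q)}+1)\le C$ for $t\ge3$.

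For the second claim, extend $U$ by zero outside the quadrant and put $\widehat U(r,k)=\int e^{\mathrm iky}U\,dy$. At time $r$ the traveling impulse has the weight $A(r)=\exp(-\frac1p\int_0^rw)\le e^{-r}$, and
$$\widehat U(r,k)+p^{-1}e^{\mathrm ikr/p}A(r)e_1=\Gamma_{\mathrm ik}(r,0)e_1 .$$
Taking $k=0$ shows $\int(pu+q\theta)\,dy\le1$. Therefore the energy $\int(pu^2+q\theta^2)\,dy$ is at most $\rho$.

Let $V$ be the solution of (2) on the half-plane $r\ge t/2$ that equals $U$ at $r=t/2$. Then $U-V$ is $A(t/2)$ times an impulse response started at that time. So $|U-V|\le Ce^{-t/2}$ and $|V|\le C$. Moreover,
$$\widehat V(r,k)=\Gamma_{\mathrm ik}(r,0)e_1-e^{\mathrm ikt/(2p)}A(t/2)\,\Gamma_{\mathrm ik}(r,t/2)e_1 .$$
Split $V=V^\flat+V^\sharp$ according to $|k|\le1$ and $|k|>1$. Both parts solve (2). For $r\ge3t/4$, Lemma 2 gives $V^\flat=U^\flat+O(e^{-t/2})$ and $|V^\sharp|\le C$. By Lemma 2 and Plancherel's theorem, $V^\sharp$ has energy at most $Ce^{-\gamma t}$ at time $3t/4$.

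Let $S$ be the segment of constant $\tau$ that ends at $(\xi,\tau)$ and starts at time $3t/4$. Its length is $t/(4p)\ge t/4$. Integrating (4) over the characteristic triangle with vertex $(\xi,\tau)$ gives $\|V_2^\sharp\|_{L^2(S)}\le Ce^{-\gamma t}$. Integrating the first equation of (2) along $S$ now yields
$$|V_1^\sharp(\xi,\tau)|\le Ce^{-t/4}+\rho\|V_2^\sharp\|_{L^2(S)}\le Ce^{-\gamma t}.\qquad∎$$

## 4 Approximation as Delay-Differential Equation

### 4.1 Explicit model for long pipes

Let $\varepsilon\le\frac18$ be a small constant that depends only on $\rho$. Put
$$k_0=\sqrt{\frac mN},\quad L=\frac{(2m+1)\pi}{k_0},\quad \mu=\varepsilon k_0,\quad Y_0=\frac{\sqrt{mN}}2,\quad \lambda_\nu=-\mu+\frac{2\pi\mathrm i\nu}L.\tag{13}$$
With $d=N-Y_0$, $R=pN+q\sigma$ and $|\nu|\le m$, the model reads
$$\begin{aligned}\eta_\nu'&=\big(\lambda_\nu+qP^{-1}\mathbf M_{\lambda_\nu}(R)\big)\eta_\nu+e^{-\lambda_\nu Y_0}\,\Gamma_{\lambda_\nu}\big(R,q(\sigma-d)\big)e_1\,f(\sigma-d),\\ \tilde Ff&=\frac1L\sum_{|\nu|\le m}e_1^{\mathsf T}\eta_\nu .\end{aligned}\tag{14}$$
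Since $\eta_{-\nu}=\bar\eta_\nu\in\mathbb C^2$, the real order is $4m+2$. In physical time the system matrix of the mode $\nu$ is
$$\begin{pmatrix}\lambda_\nu(h_1+h_2)\,v/v_+-h_1&h_1\\h_2&-h_2-h_3\end{pmatrix}.$$
Each mode is thus a lumped model of medium and wall with a complex convective term. Its input vector is obtained by integrating a $2\times2$ system over the delay interval. No derivative of $v$ occurs.

*Proof of Theorem 2.* Put $\tau=\sigma-\sigma'$, $Y=N-\tau$ and
$$\varphi(\lambda)=e^{-\lambda Y}e_1^{\mathsf T}\Gamma_\lambda(pN+q\sigma,q\sigma')e_1 .$$
The kernel of (14) is $\tilde G=L^{-1}\sum_\nu\varphi(\lambda_\nu)$ for $Y<Y_0$, and zero otherwise.

For $\tau\in\mathcal I$, the elapsed time $pN+q\tau$ also lies in $\mathcal I$. Lemmas 2 and 3 therefore give
$$G=\frac1{2\pi\mathrm i}\int_{-\mathrm i}^{\mathrm i}\varphi\,d\lambda+O(e^{-\gamma N}),\qquad |\varphi(x+\mathrm ik)|\le Ce^{-xY+C_1Nx^2-\gamma_1Nk^2},\tag{15}$$
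for $|x|\le\frac14$ and $|k|\le1$. Note that $N\mu^2=\varepsilon^2m$, $\mu Y_0=\varepsilon m/2$ and $\mu L\ge6\varepsilon m$.

*The range $|Y|\ge Y_0$.* For $\tau\in\mathcal I$, shift the path in (15) to $\operatorname{Re}\lambda=\mu\operatorname{sgn}Y$. The two horizontal pieces contribute $O(e^{-\gamma N})$ if $\varepsilon$ is small. Hence
$$G\le Ck_0\,e^{-\mu|Y|+C_1\varepsilon^2m}+Ce^{-\gamma N}.$$
For $\tau\notin\mathcal I$, (10) applies. For all $Y\le-Y_0$ the elapsed time is at most $N+|Y|$. If $C_0\mu\le\frac12$, Lemma 2 gives
$$|\tilde G|\le Ck_0\,e^{-\mu|Y|/2+C_0\varepsilon^2m}.$$
For small $\varepsilon$, the integrals of these bounds over the corresponding ranges of $\tau$ are $O(e^{-\gamma m})$.

*The range $|Y|<Y_0$.* Here $\tau\in\mathcal I$. By the residue theorem,
$$\tilde G=\frac1{2\pi\mathrm i}\oint\frac{\varphi(\lambda)\,d\lambda}{1-e^{-L(\lambda+\mu)}}$$
around the rectangle $-2\mu\le\operatorname{Re}\lambda\le0$, $|\operatorname{Im}\lambda|\le k_0$.

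- The right side gives $\frac1{2\pi\mathrm i}\int_{-\mathrm ik_0}^{\mathrm ik_0}\varphi\,d\lambda+O(k_0e^{-\mu L})$.
- The left side is $O(k_0\exp(-\mu L+\varepsilon m+4C_1\varepsilon^2m))$.
- On the horizontal sides the denominator is real and at least $1$. They give $O(k_0\exp(\varepsilon m+4C_1\varepsilon^2m-\gamma_1m))$.

The part $k_0\le|k|\le1$ of the integral in (15) is $O(k_0e^{-\gamma_1m})$. Thus $|G-\tilde G|\le Ck_0e^{-\gamma m}+Ce^{-\gamma N}$ on an interval of length $m/k_0$.

Altogether, $|G-\tilde G|$ is dominated by a function of $\sigma-\sigma'$ with integral $O(e^{-\gamma m})$. The first term of (3) has gain at most $e^{-N}$. Young's inequality completes the proof. ∎

**Remark.** Suppose $h_1$ and $h_2$ depend on $v$ with a constant ratio, as proposed in [1]. The same scaling gives (2), with $w$ proportional to $h_2(v)/v$ and with a time-dependent $\beta$. The proof of Theorem 2 uses only $1\le w\le\rho$ and $0\le\beta\le1$, so it covers this case.

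### 4.2 Pipes of arbitrary length

A *channel* on $[\sigma_1,\sigma_2]$ is a kernel $a(\sigma)b(\sigma')$, with scalar factors, restricted to $\sigma_1<\sigma'<\sigma<\sigma_2$. One state realizes it, through $\eta'=bf$ and the output $a\eta$.

A sequence of channels on the intervals $[jh,(j+i)h]$, $j=0,1,\dots$, needs only $i+1$ states. These are used cyclically, and each is damped at a high rate during its idle interval of length $h$. If the factors are uniformly bounded in $L^2$, the resulting error tends to zero as the rate grows. It therefore does not affect $E_n$ or $E_n^*$.

The following lemma is proved in Appendix A.

**Lemma 4.** *Suppose that a flow-dependent kernel equals $\int_0^Na_j(\sigma)\,b_j(\sigma')\,d\zeta$ for $j\le\sigma'<j+1$ and $\sigma>\sigma'$, where $j=0,1,\dots$. Suppose that $a_j(\sigma)$ and $b_j(\sigma)$ depend only on the flow up to time $pN+q\sigma$, and that*
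$$\|e^{-\zeta/4}a_j(\sigma)\|_{H^s(0,N)}\le\delta e^{-\gamma(\sigma-j)},\qquad \|e^{\zeta/2}b_j(\sigma')\|_{H^s(0,N)}\le C.$$
*Then models of order $n$ with $d=0$ approximate its integral operator with error $O(\delta n^{-\kappa})$, uniformly in $N$ and in the flow.*

*Proof of (6).*

**Step 1: factorization.** Eliminating $u$ from (2) gives $\partial_\sigma\theta=\mathcal A(\sigma)\theta+b(\sigma)f$, where
$$b=we^{-\int_0^\zeta w},\qquad \mathcal A\theta=-(1+\beta)w\theta+w\int_0^\zeta we^{-\int_{\zeta'}^\zeta w}\,\theta\,d\zeta'.$$
Both $b$ and $\mathcal A$ are bounded in the norm $\|e^{\zeta/2}\cdot\|_{H^s(0,N)}$, uniformly in $N$. For $j\le\sigma'<j+1$, let $b_j(\sigma')$ be the wall profile at label $j$ that $\mathcal A$ evolves into $b(\sigma')$ at label $\sigma'$. It satisfies the hypotheses of Lemma 4.

Fix $\sigma$, and let $\tilde U=(\tilde u,\tilde\theta)$ be the impulse response for the reversed flow $r\mapsto w(pN+q\sigma-r)$. Evaluate it at $(N-\zeta,\sigma-\sigma'')$. Every solution of (2) in the variables $(\zeta,\sigma'')$ then satisfies $\partial_\zeta(u\tilde u)+\partial_{\sigma''}(\theta\tilde\theta)=0$.

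If the inlet temperature vanishes, it follows that $\int_0^N\theta\tilde\theta\,d\zeta$ does not depend on $\sigma''$. At $\sigma''=\sigma$ this integral equals $u(N,\sigma)$. Hence, with $\tau=\sigma-j$,
$$G(\sigma,\sigma')=\int_0^N\tilde\theta(N-\zeta,\tau)\,b_j(\sigma')(\zeta)\,d\zeta.\tag{16}$$
The first term of (3) is reproduced exactly by $\mathbf D$. If $N\le64\rho$, then (9) and Lemma 4 give the error $Cn^{-\kappa}$. From now on let $N>64\rho$.

**Step 2: an exponentially small remainder.** Let $\chi$ be a cutoff with bounded derivatives that equals $1$ on $[0,N/4]$ and vanishes beyond $N/2$. Put
$$a_j(\sigma)(\zeta)=\tilde\theta(N-\zeta,\tau)-1_{\mathcal I}(\tau)\chi(\zeta)\,\tilde\theta^\flat(N-\zeta,\tau).$$
It is claimed that
$$|\partial_\zeta^ia_j|\le Ce^{\zeta/8-\gamma(N+\tau)},\qquad i\le s.\tag{17}$$

- For $\tau>4\rho N$, use the third bound in (9).
- For $\tau<N/(4\rho)$, the first two bounds in (9) give $Ce^{(\rho\tau-(N-\zeta)/2)/4}\le Ce^{\zeta/8-N/16}$.
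- For $\tau\in\mathcal I$ and $\zeta\ge N/4$, Lemmas 1 and 3 give the bound $C\le Ce^{\zeta/8-N/32}$.
- For $\tau\in\mathcal I$ and $\zeta\le N/4$, apply (8) to $\tilde U-\tilde U^\flat$ on $[\tau/2,\tau]$. The elapsed time there is at least $N/(8\rho)\ge8$. So Lemmas 1 and 3 give the bound $Ce^{-\tau/4}+Ce^{-\gamma N}$.

This proves (17). By Lemma 4, the contribution of $a_j$ to (16) is approximated with $\lfloor n/2\rfloor$ states and error $Ce^{-\gamma N}n^{-\kappa}$, provided $n\ge2$.

**Step 3: the low-pass part.** By (11), (12) and time reversal, the rest of (16) is $1_{\mathcal I}(\tau)\frac1{2\pi}\int_{-1}^1\psi(k)\,dk$, where
$$\psi(k)=e^{-\mathrm ik(N-\tau)}e_1^{\mathsf T}\Gamma_{\mathrm ik}(pN+q\sigma,pN+qj)\,P\int_0^N\chi\, e^{\mathrm ik\zeta}\,\Gamma_{\mathrm ik}(pN+qj,p\zeta+qj)e_2\,b_j(\sigma')\,d\zeta .$$
For each $k$, the real part of $\psi(k)$ consists of four causal channels on $[j,j+4\rho N]$.

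The function $\psi$ is entire. By (11) and Lemma 2 it is bounded by $Ce^{CN}$ for $|\operatorname{Im}k|\le\frac14$. Gauss quadrature with $\nu$ nodes thus has the error $Ce^{CN-\gamma\nu}$ [15, Thm. 19.3].

Take $\nu=\lfloor n/(40\rho N)\rfloor$. This needs at most $n/2$ states and gives the operator error $CNe^{CN-\gamma\nu}$. If $n\ge C_2N^2$ with $C_2$ large, this error is at most $Ce^{-\gamma n/N}\le Ce^{-\gamma N}n^{-\kappa}$.

**Step 4: the remaining cases.** For $n\le C_2N^2$, Theorem 2 gives the error $Ce^{-\gamma\min(n,N)}$; for $n<6$ use $\tilde F=0$. Since $\min(n,N)\ge\sqrt{n/C_2}$ in this range, a factor $n^{-\kappa}$ can be split off by decreasing $\gamma$.

The bound $Ce^{-\gamma\min(n,N)}n^{-\kappa}$ has now been proved in all cases. If $\beta N\le n$, then $K\le2\min(n,N)$, and (6) follows. Otherwise $\tilde F=0$ has error at most $e^{-\beta N/2}\le Ce^{-K/8}n^{-\kappa}$. ∎

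## 5 Limits of Accuracy

Constants may now depend on $p$ and $\min(N,1)$ as well. Fix a model of order $n$ whose worst-case error on $\mathcal W_s$ is $E$.

### 5.1 Variable flow rate

Let $\Theta$ denote a quantity of the form $e^{C(1+N)}$. The aim is to prove
$$E\ge\Theta^{-1}n^{-\kappa}.\tag{18}$$

**Step 1: a window that the delay misses.** Put $\ell=p\min(N,1)/(2q)$. Choose $\tau_{\rm e}$ with
$$3\ell<\tau_{\rm e}\le C(1+N),\qquad d\notin(\tau_{\rm e}-pN/q,\ \tau_{\rm e}+\ell).$$
This is possible because two disjoint intervals of this form are available. Set
$$J=[0,\ell],\quad I=J+\tau_{\rm e},\quad r_1=q\ell,\quad r_2=r_1+q\tau_{\rm e},\quad \sigma_0=(r_2-pN)/q\le\tau_{\rm e}.$$
If $f$ is supported in $J$, then $f(\sigma-d)=0$ for $\sigma_0<\sigma<\tau_{\rm e}+\ell$. The model output therefore vanishes on $I$ whenever $\eta(\sigma_0)=0$. In a causal model, $\eta(\sigma_0)$ does not depend on the flow after time $r_2$.

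**Step 2: two pulses.** Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Let $\varepsilon\le q\ell$ be small, let $M\ge1/\varepsilon$ be large, and put $\delta=\delta_0M^{-s}$. Two kinds of pulses are used, each with a size $\alpha$:

- the chirp $g(r)=\delta\chi(r/\varepsilon)\cos(Mr^2/\varepsilon)$, with $\alpha=\delta\sqrt{\varepsilon/M}$;
- the tone $g(r)=\delta\chi(r/\varepsilon)\cos(\omega r)$, $\omega\in[0.6M,1.4M]$, with $\alpha=\delta\varepsilon$.

Write $\hat g(\omega)=\int ge^{\mathrm i\omega r}dr$. For $M\ge M_0(\varepsilon)$, with $C$ independent of $\varepsilon$,
$$\sup_{r,\omega'}\Big|\int_0^rg(r')e^{\mathrm i\omega'r'}dr'\Big|\le C\alpha,\qquad |\hat g(\omega)|\ge\alpha/C.\tag{19}$$
For the tone this is immediate at its own frequency. For the chirp it holds for all $\omega\in[0.6M,1.4M]$, by van der Corput's lemma and stationary phase [16, Ch. VIII]. The first bound also gives $|\hat g'|\le C\varepsilon\alpha$.

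Let $w_0=(1+\rho)/2$. For small $\delta_0$, the flow $w_0+g_1(\cdot-r_1)+g_2(\cdot-r_2)$ belongs to $\mathcal W_s$, and so do the flows with one or both pulses omitted. The echo is isolated by the mixed difference
$$\mathsf D=F_{g_1,g_2}-F_{g_1,0}-F_{0,g_2}+F_{0,0}.$$

**Step 3: Fourier representation.** Let $\Phi(t)=\exp(tP^{-1}\mathbf M_{\mathrm ik})$ for the constant flow $w_0$. Let $\Phi(\varepsilon)+\Delta_j$ be the transition matrix across the pulse $g_j$. Put $T=q\tau_{\rm e}-\varepsilon$.

An input supported in $J$ enters before the first pulse. The outputs in $I$ leave after the second, since $q\ell+\varepsilon\le pN$. For $\phi$ supported in $I$, the Fourier transform in $y$ therefore gives
$$\int\phi\,\mathsf Df\,d\sigma=\frac1{2\pi}\int o(k)\,\Delta_2\Phi(T)\Delta_1\,\iota(k)\,dk,\tag{20}$$
where
$$\iota=\frac1p\int f(\sigma')e^{-\mathrm ik\sigma'}\Phi(r_1-q\sigma')e_1\,d\sigma',\qquad o=\int\phi(\sigma)e^{-\mathrm ik(N-\sigma)}e_1^{\mathsf T}\Phi(pN+q\sigma-r_2-\varepsilon)\,d\sigma .$$

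Put $\Omega=\mathrm ik\operatorname{diag}(1/p,-1/q)$ and $\omega=k/(pq)$. Substituting $e^{r\Omega}Z$ for a transition matrix gives $Z'=w\tilde HZ$. The matrix $\tilde H(r)$ has a constant diagonal, and $\tilde H_{12}=e^{-\mathrm i\omega r}/p$, $\tilde H_{21}=e^{\mathrm i\omega r}/q$. Duhamel's formula and one integration by parts give two estimates.

First, apply them to the off-diagonal part of $\tilde H$. This yields
$$\Phi(t)=\Phi^0(t)+O\Big(\frac{1+t}{1+|k|}\Big),\qquad \Phi^0(t)=\operatorname{diag}\big(e^{(\mathrm ik-w_0)t/p},\,e^{-(\mathrm ik+(1+\beta)w_0)t/q}\big).\tag{21}$$
Second, let $Z^0$ and $Z$ belong to the flows without and with the pulse. Their derivatives are bounded, so (19) gives, uniformly in $k$,
$$X_j:=e^{-\varepsilon\Omega}\Delta_j=\int_0^\varepsilon Z^0(\varepsilon,r)\,g_j\tilde H\,Z(r,0)\,dr=\int_0^\varepsilon g_j\tilde H\,dr+O(\varepsilon\alpha_j).\tag{22}$$
In particular $|\Delta_j|\le C\alpha_j$. By the Picard series, $(X_j)_{11}$ is a superposition of exponentials $e^{-\mathrm i\omega r}$ with $0\le r\le\varepsilon$.

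**Step 4: the echo of a wave packet.** Let $x_i$ run through the multiples of $4\pi/\ell$ with $\omega_i=x_i/q\in[0.6M,1.4M]$. The functions
$$\psi_i(\sigma)=\sqrt{2/\ell}\,\sin(\pi\sigma/\ell)\,e^{-\mathrm ix_i\sigma}\,1_J(\sigma)$$
are orthonormal. For $h\in L^2(J)$ with $\|h\|=1$, take
$$f(\sigma')=e^{w_0(r_1-q\sigma')/p}h(\sigma'),\qquad \phi_i(\sigma)=e^{w_0(pN+q\sigma-r_2-\varepsilon)/p}\,\psi_i(\sigma-\tau_{\rm e}).$$

Replace $\Phi$ by $\Phi^0$ in $o$, in $\iota$ and in $\Phi(T)$. This changes (20) by at most $\Theta M^{-1/4}\alpha_1\alpha_2$, for the following reasons.

- By (21) and Plancherel's theorem, both versions of $o$ and $\iota$ have $L^2$ norm at most $\Theta$.
- On $|k|>\sqrt M$, the two versions differ by at most $\Theta M^{-1/4}$ in $L^2$, and $|\Phi(T)-\Phi^0(T)|\le\Theta M^{-1/2}$.
- On $|k|\le\sqrt M$, an integration by parts in $\sigma$ bounds both versions of $o$ by $\Theta M^{-1/2}$.

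After the replacement, put $x=k/p=q\omega$. Then (20) becomes $\int\psi_i(\sigma-\tau_{\rm e})\,(\mathsf Th)(\sigma)\,d\sigma$, where $\mathsf T$ is the convolution with multiplier
$$e^{-w_0T/p}(X_2)_{11}(X_1)_{11}+\varrho\,e^{-\mathrm ix\tau_{\rm e}}(X_2)_{12}(X_1)_{21},\qquad \varrho=e^{-(1+\beta)w_0T/q}\ge\Theta^{-1}.$$
The first term contains only lags up to $2\varepsilon/q\le2\ell$. It does not connect $J$ to $I$ and so contributes nothing.

Let $g_1$ be the chirp, and let $g_2$ be the chirp or the tone of frequency $\omega_i$. By (19) and (22),
$$(X_2)_{12}(X_1)_{21}=A_i+O\big(\varepsilon\alpha_1\alpha_2(1+|x-x_i|)\big),\qquad A_i=\frac{\hat g_2(-\omega_i)\hat g_1(\omega_i)}{pq},\qquad |A_i|\ge\frac{\alpha_1\alpha_2}C.$$
The envelope of $\psi_i$ lies in $H^1(\mathbb R)$. Plancherel's theorem thus gives
$$\int\phi_i\,\mathsf Df=\varrho A_i\int\psi_ih+O(\varrho\,\varepsilon\alpha_1\alpha_2)+O(\Theta M^{-1/4}\alpha_1\alpha_2).$$
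Fix $\varepsilon$ small, and then take $M=\Theta n$ with a sufficiently large $\Theta$. There are then at least $8n$ indices $i$, and
$$\Big|\int\phi_i\,\mathsf Df-\varrho A_i\int\psi_ih\Big|\le\tfrac14\varrho|A_i|.\tag{23}$$

**Step 5: dimension count.** For a general model, let $g_2$ be the chirp. The condition $\eta(\sigma_0)=0$ for all four flows defines a subspace of functions $h$ of codimension at most $4n$.

For a causal model, let $g_2$ be the tone of frequency $\omega_i$. Now $\eta(\sigma_0)$ does not depend on $g_2$. Hence one subspace of codimension at most $2n$ serves for all $i$ simultaneously.

In both cases, Bessel's inequality provides an index $i$ and a unit vector $h$ in the subspace with $|\int\psi_ih|\ge1/\sqrt2$. All four model outputs vanish on $I$. Therefore
$$\Big|\int\phi_i\mathsf Df\Big|\le4E\|\phi_i\|\|f\|\le\Theta E.$$
Comparison with (23) gives $E\ge\Theta^{-1}\alpha_1\alpha_2$. The product $\alpha_1\alpha_2$ is of order $M^{-2s-1}$ for two chirps, and of order $M^{-2s-1/2}$ for a chirp and a tone. This proves (18).

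Step 1 can be carried out for any fixed number of transport delays. So (18) also holds for such models, with constants that depend on that number.

### 5.2 Constant flow rate

For $w\equiv1$, $F$ is a convolution. Its transfer function and kernel are [1, 3]
$$\widehat F(x)=\exp\Big(-\frac{N(x+\beta)}{1+x+\beta}\Big),\qquad G(\tau)=e^{-N-(1+\beta)\tau}\sqrt{N/\tau}\;I_1(2\sqrt{N\tau}).$$
For $W>0$, the span of the functions $\sin(\pi j\sigma/W)1_{[0,W]}$, $1\le j\le n+1$, contains an input with
$$\|f\|=1,\qquad \|f'\|\le\pi(n+1)/W,\qquad \eta(W+d)=0.\tag{24}$$
The model output for this input vanishes on $\sigma>W+d$.

*Proof of Proposition 3.* For $\beta=0$,
$$|\widehat F(\mathrm i\omega)-e^{-\mathrm i\omega N}|\le\min(2,N\omega^2)\le\sqrt{2N}\,|\omega|.$$
Take $W=N$ and $d=0$ in (24). The function $f(\cdot-N)$ is supported in $\sigma\ge N$, where the model output vanishes. The error is thus at least $1-\sqrt{2N}\|f'\|$. ∎

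*Proof of (7).* Put $K'=\pi^2(n+1)+\beta N+1$. If $K'>N/100$, then $N\le C(1+K)$, and (7) follows from (18). Otherwise $K'\le C(1+K)$, and it suffices to show $E\ge e^{-CK'}$. Let
$$W=\sqrt{(n+1)N},\qquad Y=W+2\sqrt{K'N}.$$
Then $Y+2\sqrt N\le5\sqrt{K'N}\le N/2$.

Suppose $d\le N-Y$, and take $f$ from (24). Since $|\widehat F(\mathrm i\omega)|\ge e^{-\beta N-N\omega^2}$, Jensen's inequality gives
$$\|Ff\|\ge e^{-\beta N-N\|f'\|^2}\ge e^{1-K'}.$$
The part of $Ff$ on $\sigma<W+d$ involves only lags below $N-2\sqrt{K'N}$. Use $\widehat F(x)\le e^{-Nx+Nx^2}$ at $x=\sqrt{K'/N}$. It shows that the impulse response has mass at most $e^{-K'}$ on these lags. Hence $E\ge e^{1-K'}-e^{-K'}\ge e^{-K'}$.

Suppose $d>N-Y$, and take $f=1_{[0,\sqrt N]}$. The model output vanishes on $[N-Y-\sqrt N,\,N-Y]$. For $x\ge1$ one has $I_1(x)\ge e^x/(C\sqrt x)$. On the lags $\tau\in[N-Y-2\sqrt N,\,N-Y]$ this gives
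$$G(\tau)\ge C^{-1}N^{-1/2}e^{-\beta N-(N-\tau)^2/N}\ge C^{-1}N^{-1/2}e^{-26K'}.$$
So $Ff\ge C^{-1}e^{-26K'}$ on an interval of length $\sqrt N$ where the model output is zero. Hence $E\ge C^{-1}e^{-26K'}$. ∎

## 6 Conclusion and Further Work

### 6.1 Conclusion

For the plug flow model (1), the worst-case error of linear DDE-models with one transport delay has two regimes. Up to an order comparable to the number of transfer units, it decreases exponentially. This holds for all measurable flows within the given bounds, provided the delay is placed slightly ahead of the thermal front, as in (14). At higher orders, echoes of flow pulsations limit the convergence to $n^{-2s-1/2}$, or to $n^{-2s-1}$ if the flow is known in advance. Their strength is exponentially small in the length of the pipe.

### 6.2 Further work

The constants have not been optimized, and (14) has not been tested numerically or against measurements. The models of Section 4.2 attain the optimal order, but their coefficients are expensive to compute. Time-varying ambient temperatures, stagnation or reversal of the flow, and radial conduction in the wall are not covered.

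## Appendix A Proof of Lemma 4

**Reduction to sequences.** The form $\int_0^Ne^{-\zeta/4}\phi\psi\,d\zeta$ on $H^s(0,N)$ can be written as $\langle Q\phi,\Sigma Q\psi\rangle_{\ell^2}$. Here $\Sigma=\operatorname{diag}(i^{-2s})_{i\ge1}$, and $\|Q\|\le C$ uniformly in $N$. This is clear for $s=0$.

For $s\ge1$, divide the $i$-th unit cell of $(0,N)$ into $\lfloor\nu e^{-i/(8s)}\rfloor$ equal parts, and require the moments of order less than $s$ to vanish on each part. These are at most $C\nu$ conditions. Under them, Poincaré's inequality bounds the form by $C\nu^{-2s}\|\phi\|_{H^s}^2$. Its eigenvalues are therefore $O(i^{-2s})$, and the spectral theorem gives $Q$.

After normalization, the kernel thus equals $\langle a_j(\sigma),\Sigma b_j(\sigma')\rangle_{\ell^2}$, with $\|a_j(\sigma)\|\le e^{-\gamma(\sigma-j)}$ and $\|b_j\|\le1$.

**One square.** Consider the kernel on $[j+i,j+i+1)\times[j,j+1)$, with a budget of $2\nu$ channels, $\nu\ge0$. The first $\nu$ coordinates are reproduced exactly by $\nu$ channels. What remains is
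$$e^{-\gamma i}(\nu+1)^{-2s}\langle a(\sigma),b(\sigma')\rangle,\qquad \|a\|,\|b\|\le1.$$

For a causal model, $\langle a,b\rangle$ is approximated by a continuous version of the rule in [12]. Put $\epsilon=2/(\nu+1)$. Start at $\sigma'=j$ with the subspace $\mathcal V=\{0\}$ and the operator $S=0$. Let
$$e(\sigma')=(1-\Pi_{\mathcal V})b(\sigma'),\qquad S'=e\otimes e,$$
where $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Whenever an eigenvalue of $S$ reaches $\epsilon$, add a corresponding unit eigenvector $\mathbf v$ to $\mathcal V$ and subtract $\epsilon\,\mathbf v\otimes\mathbf v$ from $S$.

The operator $S$ remains nonnegative and vanishes on $\mathcal V$. Hence, at all times,
$$\int e\otimes e\,d\sigma'=S+\epsilon\Pi_{\mathcal V}\le\epsilon .$$
Taking traces gives $\dim\mathcal V\le1/\epsilon$, so $\dim\mathcal V\le\nu$. The kernel $\langle a(\sigma),\Pi_{\mathcal V(\sigma')}b(\sigma')\rangle$ therefore consists of at most $\nu$ causal channels. Its output error at any $\sigma$ is $\langle a(\sigma),\int ef\,d\sigma'\rangle$, which is at most $\sqrt\epsilon\,\|f\|$ in modulus. The error on the square is thus $Ce^{-\gamma i}(\nu+1)^{-2s-1/2}$. This includes the triangle $i=0$.

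For a general model and $i\ge1$, the operator with kernel $\langle a,b\rangle$ is a product of two Hilbert–Schmidt operators. Its trace norm is at most $1$. Truncating its singular value decomposition after $\nu$ terms leaves an error of at most $1/(\nu+1)$. The error on the square is thus $e^{-\gamma i}(\nu+1)^{-2s-1}$.

**Summation.** For fixed $i$, the squares with different $j$ have disjoint input intervals and disjoint output intervals. Their joint error is therefore the largest single error. Together they need $2\nu(i+2)$ states. The choice $\nu=\lfloor n/(16(i+1)^3)\rfloor$ uses at most $n/2$ states in all, and the total error is at most
$$C\sum_ie^{-\gamma i}(i+1)^{3\kappa}n^{-\kappa}\le Cn^{-\kappa}.$$

It remains to treat the triangles $i=0$ for general models. Partition them into dyadic squares of side $2^{-\ell}$, $\ell\ge1$. On such a square the trace norm above is at most $2^{-\ell}$, so the error is at most $2^{-\ell}(\nu+1)^{-\kappa}$. Each level needs $4\nu$ states. Take $\nu=\lfloor\gamma n2^{-\ell/(2\kappa)}\rfloor$ with $\gamma$ small. This uses at most $n/2$ states, and the total error is at most $C\sum_\ell2^{-\ell/2}n^{-\kappa}\le Cn^{-\kappa}$. ∎
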